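\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}

\title{\bf Estimation of a Reference Distribution by Data Fusion: A Short Proof of the Asymptotic Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the limit theorem of Zhang, Pyne and Kedem for the multi-sample density ratio model with variable tilts. The assumptions are theirs: a correctly specified non-degenerate model, fixed ratios of sample sizes, and tilts with finite second moments in every population. The parameter estimator is shown to be strongly consistent and asymptotically normal, and the normalized error of the estimated reference distribution is shown to converge weakly to a Gaussian process. One expansion serves both estimators. Both limiting covariances then follow, without block-by-block calculation, from the fact that the sample indicators are among the regressors of the model.
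\end{abstract}

\section{Introduction}

Whether a home needs radon mitigation is decided by comparing its radon concentration with a threshold. For a whole county, the quantity of interest is therefore the probability of exceeding a given level. High levels are seldom observed, and it helps to borrow measurements from adjacent counties. Zhang, Pyne and Kedem \cite{ZPK} do this for Beaver County, Pennsylvania, by means of a {\em density ratio model} (DRM) with {\em variable tilts}, in which each neighbor is tied to the {\em reference} county by a tilt function of its own.

Their tests and confidence intervals rest on a limit theorem for the estimated parameters and the estimated reference distribution function (CDF). It concerns a correctly specified non-degenerate model, with fixed ratios of sample sizes and square integrable tilts. The proof in \cite{ZPK} evaluates six kinds of second derivatives and six kinds of score covariances, and relates them by block matrix identities. For the CDF it then appeals to three lemmas and a theorem of Lu \cite{Lu}.

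In this paper we prove the whole theorem, under the same assumptions, without those calculations or lemmas. We regard each observation as a pair, consisting of the label of its sample and its value, and proceed in two stages. First, one mean value inequality gives consistency and linearizes both estimators. Next, we find the covariances without breaking the linear terms into pieces. Holding the sample sizes fixed affects a covariance only through conditional means given the label. For the separate pieces these means are complicated integrals. For the complete linear terms they can be written down at once, because the label indicators are regressors of the model.

The theorem is stated in Section \ref{sec:result}. The Appendix contains the complete proof, preceded by an account of the earlier work on which it draws.

\section{Methodology}

\subsection{Density Ratio Model}

Consider $m+1\ge2$ independent random samples on the real line. Sample $k$ has size $n_k$ and density $g_k$ with respect to a common measure, and $G$ is the CDF of the reference density $g_0$. The model is
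\begin{equation}
g_k(x)=\exp\{\alpha_k+\beta_k^Th_k(x)\}\,g_0(x),\qquad k=1,\dots,m,
\label{drm}
\end{equation}
where the known tilts $h_k$ may differ in form and in dimension. Write $\theta=(\alpha_1,\dots,\alpha_m,\beta_1^T,\dots,\beta_m^T)^T$, with true value $\theta_0$, and put $n=\sum_{k=0}^m n_k$, $\pi_k=n_k/n$ and $\rho_k=n_k/n_0$. The assumptions are as follows.
\begin{itemize}
\item[(C1)] The ratios $\rho_k>0$ stay fixed as $n\to\infty$.
\item[(C2)] Each $h_j$ has a finite second moment under each of $g_0,\dots,g_m$.
\item[(C3)] For each $k$, if $a+c^Th_k(x)=0$ for $G$-almost all $x$, then $a=0$ and $c=0$.
\end{itemize}
Condition (C3) spells out the non-degeneracy required in \cite{ZPK}. Without it $\theta_0$ is not identified. In almost sure statements, each sample is the beginning of an infinite i.i.d.\ sequence.

Define the vector of regressors $z(k,x)$ by
\[
z(0,x)=0,\qquad \theta^Tz(k,x)=\alpha_k+\beta_k^Th_k(x)\quad\text{for all $\theta$ and }k=1,\dots,m.
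\]
{\em The first $m$ coordinates of $z(k,x)$ are the indicators $I[k=1],\dots,I[k=m]$.} For $k=0,\dots,m$ let
\[
w_k(x;\theta)=e^{\theta^Tz(k,x)},\qquad
\bar w(x;\theta)=\sum_{j=0}^m\pi_jw_j(x;\theta),\qquad
q_k(x;\theta)=\frac{\pi_kw_k(x;\theta)}{\bar w(x;\theta)},
\]
and abbreviate $q_k(x)=q_k(x;\theta_0)$.

Let $(K,X)$ be an auxiliary pair in which $K=k$ with probability $\pi_k$, and $X$ has density $g_k$ given $K=k$. We write $\E f$ for $\E f(K,X)$. The pair is only a way of writing integrals, and the sample sizes remain nonrandom. By Bayes' rule, $q_k(X)$ is the probability that $K=k$ given $X$. With $I_t(x)=I[x\le t]$, set
\begin{equation}
\bar z(x)=\sum_{k=0}^mq_k(x)z(k,x),\qquad s=z-\bar z,\qquad
S=\E(ss^T),\qquad b(t)=\int I_t\,\bar z\,dG.
\label{defs}
\end{equation}

\subsection{Estimation and Asymptotic Result}
\label{sec:result}

Let $t_1,\dots,t_n$ be the fused data, and let $k_i$ be the label of the sample containing $t_i$. The estimators $\tilde\theta$ and $\tilde p_i$ maximize the empirical likelihood
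\begin{equation}
L(\theta,p)=\prod_{i=1}^np_i\,w_{k_i}(t_i;\theta)
\quad\text{subject to}\quad
p_i\ge0,\quad \sum_{i=1}^np_iw_k(t_i;\theta)=1\ \ (0\le k\le m),
\label{EL}
\end{equation}
and $\tilde G(t)=\sum_i\tilde p_iI[t_i\le t]$. When there is no unique maximizer, give $\tilde\theta$ and the $\tilde p_i$ any fixed values.

\begin{theorem}
Assume (\ref{drm}) and (C1)--(C3). Then $S$ is positive definite, and the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] Almost surely, (\ref{EL}) has a unique maximizer for all large $n$, and $\tilde\theta\to\theta_0$.
\item[(ii)] With $\rho=\mathrm{diag}(\rho_1,\dots,\rho_m)$ and $J_m$ the $m\times m$ matrix of ones,
\begin{equation}
\sqrt n(\tilde\theta-\theta_0)\stackrel d\to N(0,\Sigma),\qquad
\Sigma=S^{-1}-\frac1{\pi_0}\begin{bmatrix}J_m+\rho^{-1}&0\\0&0\end{bmatrix}.
\label{Sigma}
\end{equation}
\item[(iii)] In $D[-\infty,\infty]$, with the supremum norm or the Skorokhod topology, $\sqrt n(\tilde G-G)$ converges weakly to a centered Gaussian process with covariance
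\begin{equation}
R(t,t')=\frac1{\pi_0}\Big\{\int I_{t\wedge t'}\,q_0\,dG-G(t)G(t')\Big\}+b(t)^TS^{-1}b(t').
\label{R}
\end{equation}
\end{itemize}
\end{theorem}

Since $1/\pi_0=\sum_{j=0}^m\rho_j$ and $\sum_{j=0}^m q_j=1$, part (iii) gives $\sqrt n(\tilde G(t)-G(t))\stackrel d\to N(0,\sigma(t))$ with
\[
\sigma(t)=\Big(\sum_{j=0}^m\rho_j\Big)\Big(G(t)-G^2(t)-\sum_{j=1}^m\int I_t\,q_j\,dG\Big)+b(t)^TS^{-1}b(t).
\]
These are the formulas of \cite{ZPK}. There $\int I_tq_j\,dG$ is written $\rho_jA_j(t)$, and $b(t)^T$ is written $(\bar A^T(t)\rho,\bar B^T(t)\bar\rho)$. The matrix $S$ is defined there as the limit of a normalized Hessian, and Section \ref{app:est} shows that this limit is the $S$ of (\ref{defs}).

\subsection{Tilt Choice and Goodness-of-Fit}
\label{sec:tilt}

The proof has two by-products, derived at the end of the Appendix. Suppose refined tilts (``r'') are obtained by deleting components from global tilts (``u''). If both choices are fixed in advance and both satisfy the hypotheses of the theorem, then for every $t$
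\begin{equation}
\sigma_r(t)\le\sigma_u(t)\le G(t)(1-G(t))/\pi_0 .
\label{order}
\end{equation}
The last member is $n$ times the variance of $\hat G(t)$, the empirical CDF of the reference sample.

Second, the fit of the model is judged in \cite{ZPK} by comparing $\tilde G$ with $\hat G$. Under the hypotheses of the theorem, we recover the weak convergence of $\sqrt n(\hat G-\tilde G)$ to a centered Gaussian process with covariance
\begin{equation}
\{G(t\wedge t')-G(t)G(t')\}/\pi_0-R(t,t').
\label{gof}
\end{equation}

\section{Example}

The simulation in \cite{ZPK} uses samples of equal size from $g_0(x)=2e^{-2x}$, from $g_1(x)=4xe^{-2x}$, and from the $Lognormal(1,1)$ density $g_2$. The global tilt is $(x,\log x,\log^2x)^T$, and the refined tilts are $h_1(x)=\log x$ and $h_2(x)=(x,\log^2x)^T$. Both choices satisfy our hypotheses, so (\ref{order}) holds. The simulated errors reported in \cite{ZPK} fall in the same order.

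The example also shows why a proof should use no more than (C2). It is often assumed that $\int\bar w(x;\theta)\,dG(x)$ is finite for $\theta$ near $\theta_0$ \cite{ChenLiu},\cite{ZYC}. This fails here, because $\int e^{\varepsilon x}g_2(x)\,dx=\infty$ for every $\varepsilon>0$. Also, $q_2(x)\to1$ as $x\to\infty$, so $q_2h_2$ is unbounded. Boundedness of the functions $q_kh_k$ is invoked at one step of \cite{ZPK}, and is not needed below.

\section{Summary}

The large sample theory of the DRM with a common tilt is developed in \cite{ChenLiu},\cite{FKQS},\cite{Lu},\cite{QinZhang},\cite{Zhang},\cite{ZYC}, and is extended to variable tilts in \cite{ZPK}. Here the theorem for variable tilts, under (\ref{drm}) and (C1)--(C3), has been derived from one expansion, one maximal inequality, and the law of total covariance. No Lagrange multipliers, blocks of the score variance, or cross-covariances between the empirical process and the score are computed. As in the theorem of \cite{ZPK}, the tilts are taken as given, and the effect of selecting them from the data is not treated.

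\appendix
\section{Appendix: Estimation and Asymptotic Results}

The two-sample theory is due to \cite{QinZhang},\cite{Zhang}, and the multi-sample process limit appears in \cite{Lu}. Related biased sampling models are studied in \cite{GVW},\cite{Gilbert}. The most compact earlier proof of the multi-sample process limit known to us is that of Zhuang, Yang and Chen \cite[Theorem 2]{ZYC}, for a common tilt with exponential moments and bounded densities. It computes and combines three covariance terms, taking the formula for the score variance as an input. Our linear terms are the usual ones. The saving lies in obtaining them together, and in finding their covariances without splitting them.

Several ideas are borrowed. The logistic reading of the model, and the fact that only the intercepts need a variance correction, go back to \cite{Anderson},\cite{PP}. The function $l$ below is the dual likelihood of \cite{KLA}. The use of concavity for consistency is standard and appears in \cite{ZPK}. Symmetrization is also standard \cite[Section 2.3]{VW}. The description of influence functions as projections belongs to efficiency theory \cite{BKRW}, which is applied to case-control sampling in \cite{BRW}. The closest use of it is by Ma, Zhuang and Liu \cite{MZL}. For a transport cost in a two-sample DRM with compact support, they identify the influence function with a projection and obtain the analogue of (\ref{order}). For quantiles, the gain over the empirical estimator is proved in \cite{ChenLiu}. None of these results is assumed here.

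Beyond elementary probability, including Doob's inequality, we use only the general criterion for weak convergence \cite[Theorem 18.14]{vdV}. It states that processes $Y_n$ with bounded paths converge weakly in the supremum norm to a tight limit if their finite-dimensional distributions converge and, for all $\varepsilon,\gamma>0$, the index set has a finite partition into cells $\Delta$ such that
\begin{equation}
\limsup_{n}\ \Pr\Big(\max_\Delta\sup_{t,t'\in\Delta}|Y_n(t)-Y_n(t')|\ge\varepsilon\Big)\le\gamma .
\label{crit}
\end{equation}
Our paths are right continuous and our cells are intervals or points, so these suprema are measurable.

\subsection{Estimation}
\label{app:est}

For a scalar or vector function $f(k,x)$ write
\[
P_nf=\frac1n\sum_{i=1}^nf(k_i,t_i),\qquad
\nu_nf=\sqrt n(P_nf-\E f),\qquad
Q_\theta f(x)=\sum_{k=0}^mq_k(x;\theta)f(k,x).
\]
Put $Q=Q_{\theta_0}$, so that $Qf=\E(f\mid X)$ and $Qs=0$. Apply the strong law and the central limit theorem to each sample. The first gives $P_nf\to\E f$ almost surely for integrable $f$. The second shows that finitely many $\nu_nf$, with $f$ square integrable, are jointly asymptotically normal with mean zero and covariances
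\begin{equation}
\sum_{k=0}^m\pi_k\mathrm{Cov}(f,g\mid K=k)=\E(fg^T)-\E\{\E(f\mid K)\,\E(g\mid K)^T\}.
\label{cov}
\end{equation}

Under the constraints in (\ref{EL}), the numbers $np_i\bar w(t_i;\theta)$ have average one, so their product is at most one. Hence
\[
\log L(\theta,p)\le l(\theta):=\sum_{i=1}^n\big\{\theta^Tz(k_i,t_i)-\log(n\bar w(t_i;\theta))\big\},
\]
with equality exactly when $p_i=1/(n\bar w(t_i;\theta))$ for all $i$. Differentiation in $\theta$ gives
\begin{equation}
\begin{gathered}
\nabla q_k(x;\theta)=q_k(x;\theta)\{z(k,x)-Q_\theta z(x)\},\\
n^{-1}\nabla l=P_n(z-Q_\theta z),\qquad -n^{-1}\nabla^2l=P_nV_\theta,
\end{gathered}
\label{deriv}
\end{equation}
where $V_\theta(x)$ is the covariance matrix of $z(k,x)$ when $k$ has probabilities $q_k(x;\theta)$. Thus $l$ is concave.

Suppose $l$ has a unique maximizer $\tilde\theta$. The first $m$ equations in $\nabla l(\tilde\theta)=0$ say that $P_nq_k(\cdot\,;\tilde\theta)=\pi_k$ for $k\ge1$, and hence also for $k=0$. These are the constraints in (\ref{EL}) for $\tilde p_i=1/(n\bar w(t_i;\tilde\theta))$. So $(\tilde\theta,\tilde p)$ is the unique maximizer of (\ref{EL}), and
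\begin{equation}
\tilde G(t)=P_nQ_{\tilde\theta}f_t,\qquad G(t)=\E f_t,\qquad\text{where } f_t(k,x)=I[k=0]\,I_t(x)/\pi_0 .
\label{ft}
\end{equation}

Since every $q_k$ is positive and $z(0,x)=0$, we have $v^TV_\theta(x)v=0$ if and only if $v^Tz(k,x)=0$ for all $k$. By (C3), $S=\E V_{\theta_0}$ is therefore positive definite. The same equivalence shows that the null space of $\nabla^2l(\theta)$ does not depend on $\theta$. Almost surely $S_n:=-n^{-1}\nabla^2l(\theta_0)=P_nV_{\theta_0}\to S$, and so $l$ is strictly concave for all large $n$.

\subsection{Asymptotic Distribution of $\tilde\theta$}

We begin with the expansion that serves both estimators. Let $H(x)=\max_k|z(k,x)|$. Then $H\ge1$, and $\E H^2<\infty$ by (C2). Put
\[
\omega_\varepsilon(x)=H(x)\sum_{k=0}^m\ \sup_{|\theta-\theta_0|\le\varepsilon}|\nabla q_k(x;\theta)-\nabla q_k(x;\theta_0)| .
\]
By (\ref{deriv}), $\omega_\varepsilon\le4(m+1)H^2$, and $\omega_\varepsilon\downarrow0$ pointwise as $\varepsilon\downarrow0$. Hence $\E\omega_\varepsilon\to0$. As $\nabla q_k(x;\theta_0)=q_k(x)s(k,x)$, the mean value theorem gives, at every $x$,
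\begin{equation}
|Q_{\theta_0+\delta}f-Qf-Q(fs^T)\delta|\le|\delta|\,\omega_{|\delta|}\qquad\text{whenever }|f|\le H .
\label{expand}
\end{equation}
Take $f=z$, for which $Q(zs^T)=V_{\theta_0}$, and average over the data:
\begin{equation}
|n^{-1}\nabla l(\theta_0+\delta)-P_ns+S\delta|\le|\delta|\,\big(\|S_n-S\|+P_n\omega_{|\delta|}\big).
\label{score}
\end{equation}

Almost surely, $P_ns\to0$, $S_n\to S$, and $P_n\omega_\varepsilon\to\E\omega_\varepsilon$ for all rational $\varepsilon>0$. Let $\lambda>0$ be the least eigenvalue of $S$, and take any rational $\varepsilon>0$ with $\E\omega_\varepsilon<\lambda$. For all large $n$, (\ref{score}) gives on the whole sphere $|\delta|=\varepsilon$
\[
n^{-1}\delta^T\nabla l(\theta_0+\delta)\le\varepsilon|P_ns|-\varepsilon^2\big(\lambda-\|S_n-S\|-P_n\omega_\varepsilon\big)<0 .
\]
The maximum of $l$ over the ball $|\theta-\theta_0|\le\varepsilon$ is then attained in its interior, and by strict concavity it is the unique global maximum. Since $\varepsilon$ can be arbitrarily small, this proves (i).

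Now put $\tilde\delta=\tilde\theta-\theta_0$. Since $\omega_\varepsilon$ is monotone in $\varepsilon$, (i) implies $P_n\omega_{|\tilde\delta|}\to0$ almost surely, and (\ref{score}) becomes $S\tilde\delta=P_ns+o(|\tilde\delta|)$. Thus $|\tilde\delta|\le2|P_ns|/\lambda$ for large $n$, so that $\tilde\delta=O_p(n^{-1/2})$ and
\begin{equation}
\sqrt n\,\tilde\delta=\nu_n\phi+o_p(1),\qquad \phi=S^{-1}s .
\label{lin}
\end{equation}

To find the covariance, note that $Qs=0$ gives $\E(sz^T)=S$, so $\E(\phi z^T)$ is the identity matrix. Its first $m$ columns state that
\[
\E(\phi\,I[K=k])=e_k,\qquad k=1,\dots,m,
\]
where $e_k$ is the $k$th unit vector. Since $\E\phi=0$, also $\E(\phi\,I[K=0])=-e$, where $e=e_1+\dots+e_m$. By (\ref{cov}) the limiting covariance is
\[
S^{-1}-\frac{ee^T}{\pi_0}-\sum_{k=1}^m\frac{e_ke_k^T}{\pi_k}.
\]
This is (\ref{Sigma}), because $\pi_k=\pi_0\rho_k$, and (ii) is proved.

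\subsection{Asymptotic Behavior of $\tilde G$}

Uniformity in $t$ comes from a single inequality. Let $\mathbb E$ denote expectation over the data, and let $C$ denote absolute constants. For $p\in\{2,4\}$ and real $u(k,x)$ with $\E|u|^p<\infty$,
\begin{equation}
\mathbb E\sup_t|\nu_n(uI_t)|^p\le C\,\mathbb E\big[(P_nu^2)^{p/2}\big].
\label{max}
\end{equation}
To prove it, replace the mean of each summand by an independent copy of that summand. By Jensen's inequality this does not decrease the left side. The resulting differences are independent and symmetric, so they may be multiplied by independent random signs $\xi_i$. By the triangle inequality, the left side is then at most $2^p\,\mathbb E\sup_t|\sum_i\xi_ia_iI[t_i\le t]|^p$, where $a_i=u(k_i,t_i)/\sqrt n$. Condition on the data and arrange the $t_i$ in increasing order. Each sum is now a partial sum of the independent centered variables $\xi_ia_i$. Doob's inequality bounds the conditional $p$th moment of the supremum by four times that of $\sum_i\xi_ia_i$, and the latter moment is at most $3(\sum_ia_i^2)^{p/2}$. This proves (\ref{max}).

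We next linearize $\tilde G$. Since $s(0,x)=-\bar z(x)$,
\[
Qf_t=q_0I_t/\pi_0,\qquad Q(f_ts)=-q_0\bar zI_t/\pi_0,\qquad \E(f_ts)=-b(t).
\]
By (\ref{max}) with $p=2$, applied to the coordinates of $q_0\bar z$, we have $P_nQ(f_ts)=\E(f_ts)+o_p(1)$ uniformly in $t$. Take $f=\pi_0f_t$ and $\delta=\tilde\delta$ in (\ref{expand}), and average over the data. With (\ref{ft}) and (\ref{lin}), this gives uniformly in $t$
\begin{equation}
\sqrt n(\tilde G(t)-G(t))=\nu_n(\Pi f_t)+o_p(1),\qquad \Pi f=Qf+\E(fs^T)S^{-1}s .
\label{proj}
\end{equation}

The two terms of $\Pi f$ are the orthogonal projections of $f$, in $L^2$ of the pair $(K,X)$, on the functions of $X$ and on the span of the coordinates of $s$. These subspaces are orthogonal, since $Qs=0$. So $\Pi$ is the orthogonal projection on their sum,
\[
\mathcal T=\{a(X)+v^Tz(K,X):\ \E a^2<\infty,\ v\text{ a constant vector}\}.
\]
{\em This space contains every function of $K$}, since it contains the constants and $I[K=1],\dots,I[K=m]$. Therefore
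\[
\E(\Pi f_t\mid K)=\E(f_t\mid K)=I[K=0]\,G(t)/\pi_0 .
\]
By (\ref{cov}), the finite-dimensional distributions of $\nu_n(\Pi f_t)$ have centered normal limits with covariance
\begin{equation}
\E(\Pi f_t\,\Pi f_{t'})-G(t)G(t')/\pi_0 .
\label{Rproj}
\end{equation}
By orthogonality, the first term is $\E(Qf_t\,Qf_{t'})+b(t)^TS^{-1}b(t')$. Moreover $\E(Qf_t\,Qf_{t'})=\E(f_t\,Qf_{t'})=\pi_0^{-1}\int I_{t\wedge t'}q_0\,dG$. Hence (\ref{Rproj}) equals (\ref{R}).

It remains to check (\ref{crit}) for
\[
\nu_n(\Pi f_t)=\nu_n(q_0I_t)/\pi_0-b(t)^T\nu_n\phi .
\]
Given $\eta>0$, partition $[-\infty,\infty]$ into finitely many single points and open intervals $\Delta$ whose indicators satisfy $\E I_\Delta\le\eta$. Only the intervals contribute to (\ref{crit}). For $t,t'\in\Delta$ we have $I_t-I_{t'}=I_\Delta I_t-I_\Delta I_{t'}$. So for any $u$ with $|u|\le1$, inequality (\ref{max}) with $p=4$, applied to each $uI_\Delta$, gives
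\begin{equation}
\begin{split}
\mathbb E\max_\Delta\sup_{t,t'\in\Delta}|\nu_n(uI_t)-\nu_n(uI_{t'})|^4
&\le C\sum_\Delta\mathbb E\big[(P_nI_\Delta)^2\big]\\
&\le C\sum_\Delta\Big\{(\E I_\Delta)^2+\frac{\E I_\Delta}n\Big\}\le C\Big(\eta+\frac1n\Big).
\end{split}
\label{osc}
\end{equation}
Take $u=q_0$. On the same intervals, $|b(t)-b(t')|\le(\eta\,\E|s|^2)^{1/2}/\pi_0$ by the Cauchy--Schwarz inequality, while $\nu_n\phi=O_p(1)$. By Markov's inequality, (\ref{crit}) holds once $\eta$ is small enough.

In view of (\ref{proj}), $\sqrt n(\tilde G-G)$ converges weakly in the supremum norm. Its paths lie in the closed subspace $D[-\infty,\infty]$, so the convergence holds in that space, and also in the weaker Skorokhod topology. This proves (iii) and completes the proof of the theorem. \qed

\medskip
Finally, we derive the statements of Section \ref{sec:tilt}. By (\ref{Rproj}), $\sigma(t)=\E[(\Pi f_t)^2]-G^2(t)/\pi_0$. Passing from the global to the refined tilts shrinks $\mathcal T$, and changes neither $f_t$ nor the law of $(K,X)$. Since projections do not increase norms and $\E f_t^2=G(t)/\pi_0$, we obtain (\ref{order}).

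Also, $\hat G(t)=P_nf_t$, so $\sqrt n(\hat G(t)-\tilde G(t))=\nu_n(f_t-\Pi f_t)+o_p(1)$ uniformly in $t$. This linear term satisfies (\ref{crit}), by the argument above together with (\ref{osc}) for $u=I[k=0]$. As $\E(f_t-\Pi f_t\mid K)=0$, its covariance is $\E(f_tf_{t'})-\E(\Pi f_t\,\Pi f_{t'})$, which is (\ref{gof}).

\end{document}
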